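# How Much Can $r$ Past Gradients Accelerate Optimistic AMSGrad?

Claude

*Autonomous unpublished manuscript*

**Abstract.** OPT-AMSGrad shifts each iterate by a guess computed from the last $r$ gradients. We ask how large a constant step size the best such guess can support on $L$-smooth convex functions. Without momentum, the answer is $(r+2)/L$. For every $r$, an explicit guess converges at step sizes arbitrarily close to this value. For $r\le2$ and for all sufficiently large $r$, any larger step size produces a periodic orbit, for every guess whose weights are continuous at zero. For the remaining $r$ we determine the threshold to within $2\sqrt r/L$. Where the threshold is exact, the best linear rate is $1-(r+2+o(1))/\kappa$ as the condition number $\kappa$ grows. Our guess puts a negative weight on every past gradient, and no guess with nonnegative weights can go beyond $3/L$.

## 1 Introduction

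Optimistic methods [2] act on a guess of the next gradient before observing it. Wang, Li, Karimi and Li [1] combine this idea with AMSGrad [3] to speed up minimization. Their algorithm, OPT-AMSGrad, obtains the guess by extrapolating the last $r$ gradients [4]. They judge a guess by its accuracy and run the method at the step size tuned for AMSGrad. In their experiments, the windows $r=3,5,10$ are not consistently ordered.

On a fixed objective the guess has a second role, since it decides where the next gradient is evaluated. Along a direction of small curvature, the progress per step is determined to first order by the step size alone. A guess can therefore help on ill-conditioned problems by making a larger step size safe. This suggests a question:

> *Over all ways of weighting the last $r$ gradients, how large can the step size be, and how much acceleration does it give?*

The **contributions** are the following.

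- We give a guess that supports every step size in $(1/L,(r+2)/L)$. It has bounded regret, and its iteration complexity on strongly convex functions is of order $\kappa/r+r$, up to a logarithm.
- We prove that $(r+2)/L$ cannot be exceeded when $r\le2$ or $r$ is large. For every $r\ge1$ we prove the bound $(1+\sqrt r)^2/L$, and we extend it to OPT-AMSGrad with momentum.
- We show that, without momentum, the extrapolation used in [1] cannot exceed the gradient descent threshold $2/L$, whatever $r$ is.

All results concern exact gradients, no constraints and a constant step size. Exactness for large $r$ comes from a compactness argument, so finitely many values of $r$ remain undecided.

**Notations.** We write $\mathbb D$ for the open unit disc, $\mathbb T$ for its boundary, and $x_+=\max(x,0)$. Throughout, $N=r+2$. An $L$-smooth, $\mu$-strongly convex function has condition number $\kappa=L/\mu$.

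## 2 Preliminaries

**The iteration.** Let $g_t=\nabla f(w_t)$ and $\theta_t=\beta_1\theta_{t-1}+(1-\beta_1)g_t$, with $0\le\beta_1<1$. OPT-AMSGrad reads

$$\tilde w_{t+1}=\tilde w_t-\eta P_t\theta_t,\qquad w_{t+1}=\tilde w_{t+1}-\eta P_t\big(\beta_1\theta_{t-1}+(1-\beta_1)m_{t+1}\big).\tag{1}$$

Here $P_t=\operatorname{diag}(\epsilon/\hat v_t)^{1/2}$, where $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $\hat v_t=\max(\hat v_{t-1},v_t)$ and $\hat v_0=v_0=\epsilon\mathbf 1$. Our $\eta$ is thus the step size of [1] divided by $\sqrt\epsilon$. Taking $\beta_1=0$ and $P_t=I$ gives the plain optimistic iteration of [1, Appendix A]:

$$\tilde w_{t+1}=\tilde w_t-\eta g_t,\qquad w_{t+1}=\tilde w_{t+1}-\eta m_{t+1}.\tag{2}$$

A *run* may start from any $\tilde w_1$, momentum buffers and stored gradients, with $w_1$ given by the second formula. In the *standard start*, the buffers and stored gradients are zero.

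**Predictors.** A predictor with window $r$ has the form

$$m_t=\sum_{j=1}^r c_j(g_{t-1},\dots,g_{t-r})\,g_{t-j}.$$

It is *regular* if, as the stored gradients tend to zero, each scalar weight tends to a limit $c_j$ that does not depend on the dimension. It is *linear* if the weights are constant.

The predictor of [1] normalizes $(U^\top U+\lambda I)^{-1}\mathbf 1$ to have sum one, where $U$ holds gradient differences and $\lambda>0$. It is regular, with $c_j=1/r$.

## 3 The Fejér Guess

> **Algorithm 1.** Required: $r\ge0$ and $\gamma\in(0,1)$.
>
> 1. Set $\omega_l=\gamma^l/\sum_{i=1}^N\gamma^i$ for $l=1,\dots,N$.
> 2. Set $\eta=\frac1L\sum_l(2l-1)\omega_l$.
> 3. Use $m_t=\sum_{j=1}^rc_jg_{t-j}$ with $c_j=-\frac{2}{\eta L}\sum_l\omega_l(l-j-1)_+$.

As $\gamma$ ranges over $(0,1)$, the product $\eta L$ takes every value in $(1,N)$. In the limit $\gamma\to1$, the points $u_t=w_t-g_t/L$ of (2) satisfy

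$$u_t=u_{t-1}-\frac1L\Big(g_t+2\sum_{j=1}^{N-1}\big(1-\tfrac jN\big)g_{t-j}\Big).$$

These are the coefficients of Fejér's kernel.

Every $c_j$ is negative, so $m_t$ is a poor prediction of a slowly varying gradient. Its purpose is to hold $w_t$ behind $\tilde w_t$, so that each long step is released gradually. It acts as momentum with a finite window.

## 4 Convergence Analysis

Proofs are in the Appendix.

### 4.1 Convex Regret and Linear Rate

**Theorem 1.** *Let $f$ be convex and $L$-smooth with a minimizer $w^*$. Use Algorithm 1 and put $\Lambda=2/(1-\gamma)$.*

*(a) Every run of (2) converges to a minimizer. So does every run of (1) with $\beta_1=0$ and bounded gradients.*

*(b) From the standard start, (2) satisfies*

$$\sum_{t\ge1}\big(f(w_t)-f(w^*)\big)\le\frac{\|w_1-w^*\|^2}{2\eta}+2\Lambda\big(f(w_1)-f(w^*)\big).$$

*(c) If $f$ is strongly convex, every run of (2) satisfies*

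$$\|w_t-w^*\|^2\le C\,(1+1/\tau)^{3-t},\qquad \tau=\frac{\kappa+1+\Lambda^2}{2\eta L}+2\Lambda,$$

*with $C$ independent of $t$. From the standard start one may take $C=2\Lambda(\kappa+1)\|w_1-w^*\|^2$.*

### 4.2 A Matching Barrier

We say that a tuning *cycles* if it has a periodic run with nonzero gradients on some $L$-smooth strongly convex function, in some finite dimension.

**Theorem 2.** *There is an absolute constant $r_0$ such that (1), with any regular predictor, cycles in each of the following cases.*

*(a) $\beta_1=0$, $\eta L>r+2$, and either $r\le2$ or $r\ge r_0$.*

*(b) $r\ge1$ and $\eta L>(1+\sqrt n)^2$, where $n=r$ if $\beta_1=0$ and $n=r+\frac{1+\beta_1}{1-\beta_1}$ otherwise.*

*(c) $r\ge1$ and $\eta L(1-\beta_1)(1+c_1)>3$.*

These orbits have $P_t=I$, so for $\beta_1=0$ they are also runs of (2). They can equally be realized on a convex function with bounded gradient and a minimizer, as in Theorem 1(a).

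The *factor* of a tuning of (2) is the supremum of $\limsup_t\|w_t-w^*\|^{1/t}$ over all runs on $L$-smooth, $(L/\kappa)$-strongly convex functions. Let $\rho_r(\kappa)$ be its infimum over step sizes and linear predictors with window $r$.

**Corollary 1.** *If $r\le2$ or $r\ge r_0$, then $\lim_{\kappa\to\infty}\kappa\,(1-\rho_r(\kappa))=r+2$.*

Gradient descent is the case $r=0$. The optimal speed-up over it is therefore $1+r/2$.

### 4.3 Checking Particular Predictors

**Corollary 2.** *Let $\beta_1=0$ and $r\ge1$.*

*(a) The predictor of [1] cycles whenever $\eta L>2$.*

*(b) A regular predictor with nonnegative weights cycles whenever $\eta L>3$.*

*(c) If (2), with a linear predictor, has only bounded runs on $\lambda w^2/2$ for every $\lambda\in(0,L]$, then $\eta L\le2(r+1)$.*

## 5 Comparison to related methods

**Comparison to stabilized multistep methods.** With a linear predictor, (2) is a general explicit Adams-type method with $k=r+1$ steps. Repnikov, Faleichik and Moysa [5] construct such a method with linear stability interval $2k$. They optimize within a class whose root locus does not cross the real axis, and Corollary 2(c) removes that restriction. Extremal polynomials of Fejér type also solve linear problems in delayed feedback control [6]. These analyses give no guarantee beyond quadratics. Theorem 2 shows that about half of the interval $2k$ is lost on convex functions, and Theorem 1 attains the other half.

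**Comparison to subspace methods.** Kuruzov, Dorofeev and Gasnikov [7] study exact minimization over a window of $m$ gradients and steps. They prove an $\Omega(\kappa/m)$ lower bound and show that a window of order $\sqrt\kappa$ accelerates. For $m\ge6$, their hard trajectory cycles through $m+2$ orthogonal gradient directions with factor $1-(m+2)/\kappa$. The orbit in our proof of Theorem 2(a) is a close relative. Their trajectory relies on exact minimization, whereas we must defeat arbitrary weights. We also attain the constant $r+2$, with one gradient per step.

**Comparison to frequency-domain analyses.** Cycles on roots of unity are used in [8]. Their duality with O'Shea–Zames–Falb multipliers appears in [9], and [10] develops it for general stationary methods. Lemma 1 and the first step of Lemma 2 are versions of these arguments. A related step-size bound is proved in [10] under a hypothesis on the multiplier $1-z$. Our barrier allows every multiplier and accounts for the window length.

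Taking the square root of a function that omits a half-line is the classical gain-margin device; see [11]. The potential $f-\|\nabla f\|^2/(2L)$ is familiar from the optimized gradient and triple momentum methods [12, 13]. Time-varying steps or weights can accelerate by other means [14, 15], and lie outside our setting.

## 6 Choice of parameter $r$

Take $\gamma=1-1/N$. Then $\Lambda=2N$ and $\omega_l\ge1/(eN)$, so $\eta L\ge N/e$ and $\tau=O(\kappa/N+N)$. The gain is linear in the window until $r$ reaches order $\sqrt\kappa$, where the method has the accelerated rate.

For the window $r=5$ of [1], letting $\gamma\to1$ gives $\eta\to7/L$ and $c\to-(30,20,12,6,2)/49$. Theorem 2(b) shows that the contributions of window and momentum to the step size cannot multiply, since only their sum enters the bound.

## 7 Conclusion

A window of $r$ gradients raises the step-size threshold of the optimistic update from $2/L$ to $(r+2)/L$, and for large $r$ no regular predictor does better. Any such gain requires a weight close to $-1$ on the most recent gradient. We expect Theorem 2(a) to hold for every $r$, but we have not proved it for $3\le r<r_0$.

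---

Throughout the Appendix we rescale so that $L=1$.

## A Proof of Theorem 1

Take $w^*=0$ and $f(0)=0$. Gradients older than the initial window are set to zero, and $\omega_{N+1}=0$. Put

$$\bar\omega_l=\sum_{i>l}\omega_i,\qquad p_j=2\sum_{l>j}\bar\omega_l=2\sum_l\omega_l(l-j-1)_+.$$

Then $p_0=\eta-1$ and $p_{j-1}-p_j=2\bar\omega_j$. With $u_t=w_t-g_t$, iteration (2) gives

$$w_t=\tilde w_t+\sum_{j\ge1}p_jg_{t-j},\qquad u_t-u_{t-1}=-g_t-2\sum_{j\ge1}\bar\omega_jg_{t-j}.\tag{3}$$

Let $G_{t,l}=g_t+\dots+g_{t-l+1}$, with $G_{t,0}=0$. For weights $b_1,\dots,b_N$ define

$$\Delta_t(b)=\sum_lb_l\big(\|G_{t,l}\|^2-\|G_{t-1,l-1}\|^2\big)=\Big\langle g_t,\ \sum_lb_l\,g_t+2\sum_{j\ge1}\sum_{l>j}b_l\,g_{t-j}\Big\rangle .$$

Set

$$e_t=f(w_t)-\tfrac12\|g_t\|^2,\qquad d_t=\langle g_t,w_t\rangle-\tfrac12\|g_t\|^2,\qquad V_t=\sum_l\omega_l\|G_{t,l}\|^2.$$

We use the standard inequality

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.$$

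It gives $0\le e_t\le f(w_t)\le d_t$ and, by (3),

$$e_t-e_{t-1}\le\langle g_t,u_t-u_{t-1}\rangle=-\Delta_t(\omega).\tag{4}$$

Since $\sum_{l\ge1}\bar\omega_l=(\eta-1)/2$, expanding the square gives

$$\frac{\|\tilde w_{t+1}\|^2-\|\tilde w_t\|^2}{2\eta}=-d_t+\Delta_t(\bar\omega).\tag{5}$$

Choose $b_l=\Lambda\omega_l-\bar\omega_l$. From $\omega_{l+1}\le\gamma\omega_l$ we get $\bar\omega_l\le\Lambda\omega_l/2$. Hence $0\le b_l\le\Lambda\omega_l$ and

$$b_l-b_{l+1}=\Lambda(\omega_l-\omega_{l+1})-\omega_{l+1}\ge\omega_l.$$

Define

$$\mathcal L_t=\frac{\|\tilde w_{t+1}\|^2}{2\eta}+\Lambda e_t+\sum_lb_l\|G_{t,l}\|^2 .$$

Adding (5) to $\Lambda$ times (4) yields

$$D_t:=\mathcal L_{t-1}-\mathcal L_t\ge d_t+V_{t-1}\qquad(t\ge2).\tag{6}$$

**Part (a).** By (6), $\mathcal L_t$ converges and $\sum_t f(w_t)<\infty$. Thus $g_t\to0$ and $w_t-\tilde w_t\to0$, and $\|w_t-w^*\|$ converges. This holds for every minimizer $w^*$, and every cluster point is a minimizer. So $w_t$ converges.

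For (1) with bounded gradients, $P_t$ decreases to some $P_\infty\succ0$, and $\varepsilon_t=\|P_{t-2}-P_t\|$ is summable. Let $\mathcal L_t^P$ be $\mathcal L_t$ with gradients measured by $\langle\cdot,P\,\cdot\rangle$ and $\tilde w_{t+1}$ by $\langle\cdot,P^{-1}\cdot\rangle$. The standard inequality remains valid because $P\preceq I$.

Repeat (4) and (5) with $P=P_t$. The update of $\tilde w_{t+1}$ uses exactly this matrix. The relations (3), with gradients multiplied by $P_t$, hold up to $O(\varepsilon_t)$, and they enter only through inner products with $g_t$. Changing the metric from $P_{t-1}$ to $P_t$ then gives

$$\mathcal L_t^{P_t}\le(1+O(\varepsilon_t))\,\mathcal L_{t-1}^{P_{t-1}}-f(w_t)+O(\varepsilon_t).$$

Again $\mathcal L_t^{P_t}$ converges and $\sum_t f(w_t)<\infty$. We conclude as before, in the metric $P_\infty^{-1}$.

**Part (b).** At the standard start, (5) gives

$$\mathcal L_1+d_1=\frac{\|w_1\|^2}{2\eta}+\Lambda\big(e_1+\|g_1\|^2\big)\le\frac{\|w_1\|^2}{2\eta}+2\Lambda f(w_1).$$

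Now sum (6).

**Part (c).** A unit gradient step contracts by $1-1/\kappa$, so

$$d_t=\tfrac12\big(\|w_t\|^2-\|w_t-g_t\|^2\big)\ge\frac{\|w_t\|^2}{\kappa+1}.$$

Also $w_t-\tilde w_t=2\sum_l\bar\omega_{l+1}G_{t-1,l}$ has norm at most $\Lambda\sqrt{V_{t-1}}$. By Cauchy–Schwarz and (6), $\|\tilde w_t\|^2\le(\kappa+1+\Lambda^2)D_t$. Therefore

$$\mathcal L_{t-1}\le(\tau-\Lambda)D_t+\Lambda D_{t-1}\qquad(t\ge3).$$

It follows that $Z_t=(\tau-\Lambda)\mathcal L_t+\Lambda\mathcal L_{t-1}$ satisfies $Z_{t-1}-Z_t\ge\mathcal L_{t-1}\ge Z_t/\tau$. Hence $\mathcal L_t\le(1+1/\tau)^{2-t}\mathcal L_1$. Finally $\|w_t\|^2\le(\kappa+1)\mathcal L_{t-1}$, and $\mathcal L_1\le2\Lambda\|w_1\|^2$ at the standard start. ∎

## B Proofs of Auxiliary Lemmas

Write $\beta=\beta_1$ and define the *symbol* of a tuning by

$$F(z)=1+\eta(1-\beta)\Big[\frac{z}{(1-z)(1-\beta z)}+\frac{\beta z^2}{1-\beta z}+\sum_{j=1}^rc_jz^j\Big],\qquad q(z)=(1-z)F(z).$$

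Then $F(0)=1$ and $q(1)=\eta$. For $z\in\mathbb T\setminus\{1\}$, feed $g_t=z^{-t}$ into (1) with $P_t=I$ and constant weights $c_j$. There is a solution proportional to $z^{-t}$, and it satisfies $w_t-g_t=-F(z)z^{-t}$.

An *obstruction* consists of an integer $K\ge2$ and weights $\nu_z\ge0$ on $\{z:z^K=1,\ z\ne1\}$ such that

$$\sum_z\nu_z\operatorname{Re}\big[(1-z^k)F(z)\big]<0\qquad(k=1,\dots,K-1).\tag{7}$$

We call $F$ *admissible* if it has no obstruction.

**Lemma 1.** *If $F$ has an obstruction, the tuning cycles.*

*Proof.* Prescribe $g_t=\delta(\sqrt{\nu_z}\,z^{-t})_z\in\mathbb C^{K-1}$, viewed as a real Euclidean space. These vectors are nonzero and periodic with mean zero. So (1), with $P_t=I$, has a periodic solution driven by them. By regularity, the actual predictor changes $w_t$ by $o(\delta)$ relative to the constant weights. For $u_t=w_t-g_t$ this gives

$$\langle g_t,u_t-u_{t-k}\rangle=-\delta^2\sum_z\nu_z\operatorname{Re}\big[(1-z^k)F(z)\big]+o(\delta^2).$$

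Fix $\delta$ so small that this is positive for $0<k<K$ and that $\|g_t\|^2\le\epsilon$. The second condition ensures $P_t=I$.

For small $\mu'>0$ we then have $\langle g_t,u_t-u_s\rangle\ge\frac{\mu'}2\|u_t-u_s\|^2$ for all $s,t$. Consequently

$$\varphi(u)=\max_t\Big\{\langle g_t,u-u_t\rangle+\frac{\mu'}2\|u-u_t\|^2\Big\}$$

satisfies $g_t\in\partial\varphi(u_t)$. Its Moreau envelope $f$, with parameter 1, is 1-smooth and $\frac{\mu'}{1+\mu'}$-strongly convex, and $\nabla f(w_t)=g_t$. ∎

Taking $\mu'=0$ gives a function with bounded gradient. It has a minimizer, because $\sum_{t=1}^Kg_t=0$ makes the polyhedral function $\varphi$ bounded below. For linear predictors, the strictness of (7) lets one value $\mu'>0$ serve all nearby tunings.

**Lemma 2.** *Let $F$ be admissible.*

*(a) $F$ takes no value in $(-\infty,0]$ on $\mathbb D$.*

*(b) $F=H(1-\chi_-)/(1-\chi_+)$, where $H(0)=1$ and $\operatorname{Re}H>0$ on $\mathbb D$. Each $\chi_\pm$ is a power series without constant term, with nonnegative coefficients of sum at most 1.*

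*Proof.* **A multiplier.** For each $K$, the minimax theorem gives a probability vector $h^{K}$ on the nonzero integers in $(-K/2,K/2]$ such that

$$\operatorname{Re}\Big[\Big(1-\sum_kh^K_kz^k\Big)F(z)\Big]\ge0\qquad(z^K=1,\ z\neq1).$$

Pass to a pointwise limit $h$ along a subsequence $K\to\infty$. Then $h_k\ge0$, $h_0=0$ and $\sum h_k\le1$. Put $M=1-\sum_kh_kz^k$.

Let $\psi\ge0$ be smooth on $\mathbb T$ and vanish near 1. Uniformly in $|k|\le K/2$, the average of $z^k\psi F$ over the $K$-th roots of unity differs by $o(1)$ from its average over $\mathbb T$. The latter tends to zero as $|k|\to\infty$. We may therefore pass to the limit and get $\int\psi\operatorname{Re}(MF)\ge0$. Thus

$$\operatorname{Re}(MF)\ge0\quad\text{on }\mathbb T\setminus\{1\}.\tag{8}$$

**Part (a).** Suppose $F(z)<0$ at some $z\in\mathbb T\setminus\{1\}$. If $z$ has finite order $K$, the point mass at $z$ is an obstruction. Otherwise $\operatorname{Re}M(z)>0$, which contradicts (8).

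So $q+c(1-z)$ has no zero on $\mathbb T$ for any $c>0$, and its number of zeros in $\mathbb D$ does not depend on $c$. Since $F-\eta/(1-z)$ is bounded on $\mathbb D$, $\operatorname{Re}F$ is bounded below there. Taking $c$ large shows that the number of zeros is 0. Hence $F$ omits $(-\infty,0)$, and being an open map it also omits 0.

**Part (b).** We use the Wiener–Hopf factorization of a possibly killed random walk [16, XII.3 and XVIII.3]. It states that on $\mathbb T$

$$M=c\,(1-\chi_+)\overline{(1-\chi_-)},\qquad c>0,$$

where $\chi_\pm$ are the generating functions of the magnitudes of the strict ascending and descending ladder heights.

Put $H=F(1-\chi_+)/(1-\chi_-)$. By (a),

$$\arg H=\arg F+\arg(1-\chi_+)-\arg(1-\chi_-)$$

is a bounded harmonic function on $\mathbb D$. Consider its boundary values outside a finite set. The last two terms form an argument of $M$ in $[-\pi,\pi]$, which lies in $[-\pi/2,\pi/2]$ because $\operatorname{Re}M\ge0$. Also $|\arg F|<\pi$. So $|\arg H|<3\pi/2$, and (8) forces $|\arg H|\le\pi/2$. The maximum principle finishes the proof. ∎

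For $x\in[0,1)$ we write $s=(1-x)/(1+x)$. Put $a(z)=(1-\chi_+(z))/(1-z)$, whose coefficients satisfy $1=a_0\ge a_1\ge\dots\ge0$. For admissible $F$,

$$s\,q(x)=sH(x)\cdot\big(1-\chi_-(x)\big)\cdot\frac1{a(x)},\qquad\text{with each factor in }(0,1].\tag{9}$$

The bound on the first factor is Harnack's inequality.

The next lemma brings in the window length. Let $B_x(z)=(z-x)/(1-xz)$. Put $B=z^rB_x$ if $\beta=0$, and $B=z^rB_\beta B_x$ otherwise. Then $B'(1)=n+1/s$.

**Lemma 3.** *Let $r\ge1$ and suppose $F$ omits $(-\infty,0]$ on $\mathbb D$. Define*

$$J(z)=-\frac{B(z)F(1/z)}{F(z)},\qquad R(z)=\frac{F(z)-B(z)F(1/z)}{1-B(z)}.$$

*Then $|J|<1$ on $\mathbb D$, and for $x\le y<1$,*

$$\frac{\eta}{n+1/s}\le2\Big(\frac{1-y}{1+y}\Big)^2R(y)\le(1+s)\,s\,q(x).\tag{10}$$

*Proof.* Apart from its pole at 1, $F$ has at most a simple pole at $1/\beta$ (when $\beta>0$) and a pole of order at most $r$ at infinity. So $J$ is rational, analytic in $\mathbb D$, zero at $x$ and unimodular on $\mathbb T$. Hence $|J|<1$ in $\mathbb D$.

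Since $R=F(1+J)/(1-B)$, the function

$$\arg R=\arg F+\arg(1+J)-\arg(1-B)$$

is bounded and harmonic. Outside a finite set, its boundary values lie strictly between $-2\pi$ and $2\pi$. On $\mathbb T$ we have $F(1/z)=\overline{F(z)}$ and $|B|=1$, so $R$ is real there. The boundary values therefore belong to $\{0,\pm\pi\}$, and $|\arg R|\le\pi$ in $\mathbb D$.

Thus $\sqrt R$ has nonnegative real part, and it is positive on $(-1,1)$. Its Poisson representation shows that $\frac{1-y}{1+y}\sqrt{R(y)}$ is nonincreasing on $[0,1)$. At $y=x$ we have $R(x)=F(x)$, which gives the right side of (10). As $y\to1$ we have $R(y)\sim2\eta/\big(B'(1)(1-y)^2\big)$, which gives the left side. ∎

When $\beta=0$, $q$ is a polynomial of degree at most $N-1$. The Taylor coefficients of $F$ are then $F_j=q_0+\dots+q_j$.

**Lemma 4.** *Let $\beta=0$, and let $N\le4$ or $N$ be sufficiently large. If $F$ is admissible and $q(1)=N$, then $F_j\ge j+1$ for $1\le j\le N-1$.*

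*Proof.* **Small $N$.** By Lemma 2(a), $q$ has no zero in $\mathbb D$. So $z^{N-1}q(1/z)/q(z)$ is bounded by 1 there, and $|q_{N-1}|\le1$. This settles $j\ge N-2$.

Only $N=4$, $j=1$ remains. The Schwarz–Pick inequality for the same ratio gives $q_2-q_1q_3\le1-q_3^2$. Hence

$$4=q(1)\le(1+q_3)(2+q_1-q_3).$$

Both factors are positive, so their sum $3+q_1$ is at least 4. Thus $F_1\ge2$.

**Large $N$.** Suppose there are counterexamples with $N\to\infty$. Below, $\delta$ is fixed, estimates hold for all large $N$, and the constants in $O(\cdot)$ are absolute.

*Step 1: estimates on the coefficients.* Take $s=1/(\delta N)$, so that $x^{\delta N}\to e^{-2}$. By (10), $s\,q(x)\ge1/(1+2\delta)$. Each factor in (9) obeys the same lower bound. Writing $\chi_j$ for the coefficients of $\chi_-$, we get

$$\sum_{1\le j\le\delta N}(a_j+\chi_j)=O(\delta).\tag{11}$$

Let $\sigma$ be the Herglotz measure of $H$, so that $H_j=2\int\cos j\vartheta\,d\sigma$ for $j\ge1$. Then

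$$1-sH(x)=\int\frac{4x\sin^2(\vartheta/2)}{(1-x)^2+4x\sin^2(\vartheta/2)}\,d\sigma=O(\delta).$$

For $k\le\delta N$, the function $|1-e^{ik\vartheta}|^2$ is at most an absolute multiple of this integrand. With Cauchy–Schwarz, this gives

$$H_k=2+O(\delta),\qquad H_{j+k}-H_j=O(\sqrt\delta)\qquad(j\ge1,\ 1\le k\le\delta N).\tag{12}$$

Let $Y=H/a$. The choice $\delta=1/4$ gives $a(x)\le3/2$ and $x^N\to e^{-8}$. By the Neumann series, the coefficients of $1/a$ up to degree $N$ have bounded $\ell^1$ norm. Hence $Y_j=O(1)$ for $j\le N$.

Now $Y_j=H_j-\sum_{i\ge1}a_iY_{j-i}$, with $Y_0=1$ and $Y_j=0$ for $j<0$. By monotonicity, the sequence $(a_i\mathbf 1_{i\ge1})$ differs from its shift by $k$ by at most $2\sum_{i=1}^ka_i$ in $\ell^1$. By (11), the estimates (12) therefore hold for $Y$ too, at indices up to $N$.

The jumps of $Y$ at indices 0 and 1 are upward. So $Y_j-Y_{j-k}\ge-O(\sqrt\delta)$ for all integers $j\le N$ and $0\le k\le\delta N$. Since $q=Y-\chi_-Y$, with $\chi_j\ge0$ and $\sum\chi_j\le1$, we obtain $q_j=O(1)$ and

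$$q_j=2+O(\delta)\quad(1\le j\le\delta N),\tag{13}$$

$$q_j\le q_{j-k}+O(\sqrt\delta)\quad(0\le k\le\delta N,\ k<j<N).\tag{14}$$

*Step 2: the limiting profile.* Along a subsequence, $t\mapsto q_{\lfloor Nt\rfloor}$ converges weak-* in $L^\infty[0,1]$ to a function $\phi$. Put $\Phi(\zeta)=\int_0^1\phi(t)e^{-\zeta t}dt$, so that $\Phi(0)=1$. Locally uniformly in $\zeta\ne0$,

$$N^{-2}F(e^{-\zeta/N})\to\Phi(\zeta)/\zeta.$$

Apply Lemma 3 with $s=N^{-1/2}$. Then $B(e^{-\zeta/N})\to e^{-\zeta}$. For real $\zeta>0$ and $y=e^{-\zeta/N}$, (9) and (10) show that the middle term of (10) tends to 1. Hence

$$\Phi(\zeta)+e^{-\zeta}\Phi(-\zeta)=\frac{2(1-e^{-\zeta})}{\zeta},\tag{15}$$

and by analyticity this holds for all $\zeta$. Equivalently, $\phi(t)+\phi(1-t)=2$ almost everywhere. So in $L^2$,

$$\phi(t)=1+2\sum_{l\ge1}\alpha_l\sin2\pi lt .$$

Passing to the limit in $\operatorname{Re}\frac1{1+J}\ge\frac12$ and using (15) gives

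$$\operatorname{Re}\frac{\zeta\,\Phi(\zeta)}{1-e^{-\zeta}}\ge1\qquad(\operatorname{Re}\zeta>0).\tag{16}$$

At $\zeta_l=2\pi il$ we have $\zeta_l\Phi(\zeta_l)=2\pi l\alpha_l$. Approaching $\zeta_l$ horizontally in (16) shows that $\alpha_l\ge0$.

Suppose $\alpha_1=0$. The same limit then gives $\operatorname{Re}[\zeta_1\Phi'(\zeta_1)]\ge1$. So $\Phi(\zeta)/\zeta$ vanishes at $\zeta_1$, and its derivative $-\zeta_1\Phi'(\zeta_1)/(4\pi^2)$ has negative real part. Its local inverse sends small negative numbers into $\operatorname{Re}\zeta>0$. By Hurwitz's theorem, $F$ takes a negative value in $\mathbb D$ for large $N$, contradicting Lemma 2(a). Therefore $\alpha_1>0$, and

$$\int_0^t(\phi-1)=\sum_{l\ge1}\alpha_l\,\frac{1-\cos2\pi lt}{\pi l}>0\qquad(0<t<1).\tag{17}$$

*Step 3: three ranges of $j$.* Fix a sufficiently small $\delta$.

For $j\le\delta N$, (13) gives $q_1,\dots,q_j\ge1$, so $F_j\ge j+1$.

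For $\delta N\le j\le(1-\delta)N$, the quantity $(F_j-j-1)/N$ differs from $\int_0^{j/N}(\phi-1)$ by $o(1)$, uniformly in $j$. It is positive by (17).

For the last range, apply (13) and (14) with $2\delta$ in place of $\delta$. By (13) and the symmetry of $\phi$, we have $\phi=O(\delta)$ on $[1-2\delta,1]$. So the average of $q_i$ over $(1-2\delta)N\le i\le(1-\delta)N$ is $O(\delta)$. By (14), $q_j\le O(\sqrt\delta)\le1$ for every $j\ge(1-\delta)N$. For such $j$,

$$F_j=N-\sum_{i=j+1}^{N-1}q_i\ge j+1.$$

The supposed counterexamples thus satisfy the conclusion, a contradiction. ∎

## C Proof of Theorem 2

By Lemma 1, it suffices to show in each case that the symbol is not admissible. Suppose it is.

**Case (b).** By (9) and (10), $\eta\le(1+s)(n+1/s)$. Taking $s=n^{-1/2}$ gives $\eta\le(1+\sqrt n)^2$, a contradiction.

**Case (c).** Lemma 2(b) gives

$$\eta(1-\beta)(1+c_1)=F'(0)=H'(0)-\chi_-'(0)+\chi_+'(0)\le3,$$

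again a contradiction.

**Case (a).** Put $\lambda=\eta/N>1$ and $\hat F=\lambda^{-1}F+1-\lambda^{-1}$. This is the symbol of the same predictor at step size $N$. Since $\operatorname{Re}(1-z^k)\ge0$, an obstruction for $\hat F$ would be one for $F$. So $\hat F$ is admissible, and Lemma 4 gives $F_j\ge\lambda(j+1)$ for $1\le j<N$.

Take $K=N$ and $\nu_z=1$. For $1\le k<N$ and $j=N-k$,

$$\begin{aligned}
\sum_{z^N=1,\,z\ne1}(1-z^k)F(z)&=\sum_{z^N=1}(1+\dots+z^{k-1})\,q(z)-k\eta\\
&=N(1+\eta-F_j)-k\eta\\
&=N(1+\lambda j-F_j)\ \le\ N(1-\lambda)\ <\ 0 .
\end{aligned}$$

This is an obstruction. ∎

## D Proofs of the Corollaries

**Corollary 1.** For fixed $\gamma$, Theorem 1(c) bounds the factor by

$$(1+1/\tau)^{-1/2}=1-\frac{\eta+o(1)}{\kappa}.$$

Letting $\gamma\to1$ gives $\liminf\kappa(1-\rho_r(\kappa))\ge N$.

Conversely, take $\kappa\to\infty$ and any tunings with factor below 1. They converge on $w^2/2$, so their polynomials $q$ have no zero in $\mathbb D$. Since $q(0)=1$, the coefficients are bounded, and along a subsequence $q\to q^\infty$.

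If $q^\infty(1)>N$, the limit has an obstruction by Appendix C. By the remark after Lemma 1, all nearby tunings then cycle on functions with a fixed condition number. This is impossible for large $\kappa$, so $q^\infty(1)\le N$.

On $w^2/(2\kappa)$, the sequence $w_t=z^{-t}$ is a run whenever $q(z)=(\kappa-1)(z-1)$. Since $q(1)>0$, the intermediate value theorem gives such a $z$ with $1<z\le1+(N+o(1))/\kappa$. The factor is therefore at least $1-(N+o(1))/\kappa$. ∎

**Corollary 2.** For (a), the weights $c_j=1/r$ give

$$F(-1)=1-\frac\eta2+\frac\eta r\sum_{j=1}^r(-1)^j\le1-\frac\eta2.$$

For $\eta>2$ this is an obstruction with $K=2$. Part (b) follows from Theorem 2(c).

For (c), suppose $F(z)=1-1/\lambda$ with $z\in\mathbb D$ and $0<\lambda\le1$. Then $z\neq0$, and the real or imaginary part of $z^{-t}$ is an unbounded run on $\lambda w^2/2$. So $F$ omits $(-\infty,0]$, and (10) with $x=0$ gives $\eta\le2(r+1)$. ∎
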